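# Rounds versus Size: The Cost of Multicalibration by Score Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the trade-off between rounds and size for the recursive models behind MCGrad, in which each round is a tree ensemble that reads the features and the previous round's score. For every fixed number of rounds $T\ge2$ and every fixed tree depth of at least two, the worst-case size of an $\alpha$-multicalibrated model is $\exp(\alpha^{-1/(2T-2)+o(1)})$. The lower bound is unconditional, holds for every training method, and needs only groups defined by a single feature. At polynomial size, $O(\log(1/\alpha))$ rounds suffice and $\Omega(\log(1/\alpha)/\log\log(1/\alpha))$ are necessary. Existing general guarantees for these models use order $1/\alpha^2$ rounds. A model with logarithmically many rounds can be learned in polynomial time.

## 1 Introduction

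A predictor is *multicalibrated* if it is calibrated on each of many overlapping groups [2]. MCGrad, introduced by Tax et al. [1], pursues this property by recursion. It fits gradient boosted trees to the features and the current score, updates the score, and repeats. The recursion matters empirically: allowing only one round more than doubles the multicalibration error on six of their eleven benchmarks, and early stopping selects as many as 35 rounds.

Rounds are also paid for at every prediction. The trees within a round can be evaluated in parallel, but each round must wait for the last. We therefore ask: *how many rounds must the served model have, and can more trees make up for fewer rounds?*

Existing analyses bound the progress of greedy training and give $O(1/\alpha^2)$ rounds for error $\alpha$ [2, 3, 4]. They do not say what the model itself requires. Only one number passes between rounds, but a real number can encode a great deal, so a constant number of well-designed rounds might conceivably suffice.

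We give three results. **First**, $T$ rounds of depth-two trees always suffice at size $\exp(\tilde O(\alpha^{-1/(2T-2)}))$ (Section 3.1). **Second**, this exponent is optimal for trees of any fixed depth. The obstruction is the number of distinct thresholds applied to the score, so it persists with unlimited trees and arbitrary real leaf values (Sections 3.2 and 3.3). **Third**, a model of polynomial size with $\log_2(1/\alpha)+O(1)$ rounds can be learned efficiently (Section 3.4).

| Rounds | Worst-case size for small error $\alpha$ |
|---|---|
| $1$ | no size suffices |
| $2$ | $\exp(\alpha^{-1/2+o(1)})$ |
| $3$ | $\exp(\alpha^{-1/4+o(1)})$ |
| fixed $T\ge 2$ | $\exp(\alpha^{-1/(2T-2)+o(1)})$ |
| $\log_2(1/\alpha)+O(1)$ | $\mathrm{poly}(1/\alpha)$ |

*Table 1: The trade-off at fixed tree depth, omitting a factor polylogarithmic in the number of groups.*

Section 4 discusses consequences and Section 5 related work. All proofs are in the appendices.

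## 2 Background on Multicalibration and Recursive Models

Let $(X,Y)$ be a random pair with $X\in\mathcal X\subseteq\mathbb R^d$ and $Y\in\{0,1\}$. A predictor is $f=\mu(F)$, where $\mu$ is the sigmoid and $F$ is the *score*. We are given a base predictor $f_0$ with bounded score $F_0$, and a finite class $\mathcal H$ of groups $h:\mathcal X\to\{0,1\}$ that contains the constant $1$. An *instance* consists of the distribution, $f_0$ and $\mathcal H$.

**Multicalibration.** A predictor is $\alpha$-multicalibrated ($\alpha$-MC) if
$$\Delta(f):=\sup_{h\in\mathcal H,\ I\text{ an interval}}\big|\mathbb E\big[h(X)\,\mathbb 1\{f(X)\in I\}\,(Y-f(X))\big]\big|\le\alpha .$$
This is the definition of [1] with unit scale. Their variance-normalized version is stronger, so our lower bounds also apply to it.

**Cascades.** A *cascade* with $T$ rounds, resolution $S$ and order $k$ is a predictor $f=\mu(F_T)$ with
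$$F_t(x)=\theta_t\Big(F_{t-1}(x)+\sum_j\mathbb 1\{F_{t-1}(x)\in I_{t,j}\}\,P_{t,j}(x)\Big),\qquad t=1,\dots,T.\tag{1}$$
Here $\theta_t\in\mathbb R$, the *bins* $I_{t,j}$ partition $\mathbb R$ into at most $S$ intervals, and each $P_{t,j}$ is a real polynomial of degree at most $k$ in $(h(x))_{h\in\mathcal H}$. The *size* is the total number of bins and monomials. A cascade of size $S$ thus has resolution $S$.

When $\mathcal H$ contains the single-feature splits, every MCGrad model with trees of depth $k$ is a cascade of order $k$. Its bins are cut out by the splits on the score, and $\theta_t$ is its rescaling factor. Conversely, a round of order $1$ is an ensemble of depth-two trees, each making one split on the score and one on a group.

## 3 The Trade-off Between Rounds and Size

We study the following problem.

- **Given** an instance, an error $\alpha$, and a budget of $T$ rounds;
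- **Return** an $\alpha$-MC cascade that is as small as possible.

### 3.1 Achieving Multicalibration with Few Rounds

**Theorem 3.1.** There is a universal constant $C$ with the following property. For every instance, $\alpha\in(0,1/2]$ and $T\ge2$, there is an $\alpha$-MC cascade of order $1$ with at most $T$ rounds and size at most
$$\big(\ln(3|\mathcal H|)\big)^C\exp\!\big(C\,\alpha^{-1/(2T-2)}\ln(1/\alpha)\big).$$
Its Brier score exceeds that of $f_0$ by at most $4\alpha$.

The construction uses candidate predictions $v_1<\dots<v_{m-1}$ and linear combinations of groups $W_1(x),\dots,W_{m-1}(x)$. One can read $W_i(x)$ as an auditor's bet that $v_i$ is too low for $x$. Algorithm 1 predicts where this bet changes sign, so the auditor gains almost nothing.

> **Algorithm 1: Bisection predictor**
>
> **Require:** $m=2^L\ge4$, $\varepsilon=m^{-2}$, $W\in[-1,1]^{m-1}$, seeds $\xi\in[-\varepsilon,\varepsilon]$ and $\zeta\in[0,1]$.
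>
> 1. Set $(a,b)=(0,m)$.
> 2. Repeat $L$ times: let $i=(a+b)/2$; set $a=i$ if $W_i>\xi$, and $b=i$ otherwise.
> 3. Let $A=a$. If $A=0$, return $R=1$. If $A=m-1$, return $R=m-1$.
> 4. Let $\pi=(W_A+2\varepsilon)/(W_A-W_{A+1}+4\varepsilon)$. Return $R=A+1$ if $\zeta\le\pi$, and $R=A$ otherwise.
>
> The prediction is $v_R$.

**Choosing the auditor and the grid.** A fixed-point argument gives one auditor that is a best response to the predictor it induces. The same fixed point makes the grid finer where predictions are frequent. As a result, $m=O(\alpha^{-1/2})$ values suffice.

**Packing the search into the score.** One round can write $B$ values of $W$ into separate digits of the score. The next round reads them using $\exp(\tilde O(B))$ bins. With $B\approx m^{1/(T-1)}$, the search takes $T-1$ rounds, and the last round writes the answer. The seeds come from a hash of group memberships, so the cascade is deterministic. Appendix A gives the details.

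### 3.2 Why Fewer Rounds Fail

**Theorem 3.2.** Let $T,k\ge1$, $S,\kappa\ge2$ and $\ell>k$ be integers with
$$(T-1)\binom{\ell}{k}\frac{\ln(2S\kappa^{\ell})}{\kappa^{\ell-k}}+(k+1)\frac{\ln(4\kappa^{k+1})}{\kappa}\le\frac14.\tag{2}$$
Put $J=(T-1)\ell+k+1$ and $n=2(8J\kappa)^J$. There is an instance on which every cascade with at most $T$ rounds, resolution $S$ and order $k$ satisfies
$$\Delta(f)>\frac1{48n^2}.$$
In this instance $f_0\equiv1/2$, the features are independent and discrete, and $\mathcal H$ consists of the constant and all single-feature threshold splits, with $|\mathcal H|\le4n$.

The features are pointers in a tree, and following them spells out the digits of $\mathbb E[Y\mid X]$. Calibration on single-feature groups forces a predictor to recover all of these digits on most inputs. A round whose score is read through $S$ bins can narrow down the path by a factor of only about $\ln S$. Appendix B proves both statements in precise form.

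### 3.3 The Optimal Rate

Let $\alpha_k^*(T,S)$ be the supremum, over instances with $|\mathcal H|\le S$, of the infimum of $\Delta(f)$ over cascades of order $k$ with at most $T$ rounds and size at most $S$.

**Corollary 3.3.** Fix $k\ge1$.

1. For every fixed $T\ge1$, as $S\to\infty$,
$$\alpha_k^*(T,S)=(\ln S)^{-2(T-1)+o(1)}.$$
For $T=1$, this quantity is bounded below by a positive constant.
2. Fix $c>1$ and let $S=\lceil\exp(\ln^c(1/\alpha))\rceil$. As $\alpha\to0$, the least $T$ with $\alpha^*_k(T,S)\le\alpha$ is
$$\Theta\Big(\frac{\log(1/\alpha)}{\log\log(1/\alpha)}\Big).$$

Both statements also hold with resolution in place of size.

### 3.4 Efficient Training

The fixed point in Theorem 3.1 gives existence only. It can be avoided when logarithmically many rounds are allowed.

**Proposition 3.4.** A randomized algorithm, given $\mathrm{poly}(1/\alpha,\log|\mathcal H|,\log(1/\rho))$ i.i.d. samples, returns an order-$1$ cascade that is $\alpha$-MC with probability at least $1-\rho$. The cascade has $\log_2(1/\alpha)+O(1)$ rounds and size $\mathrm{poly}(1/\alpha,\log|\mathcal H|)$. The expected number of real operations is polynomial in the sample size and $|\mathcal H|$.

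## 4 Learnings for Recursive Post-Processing

**Learning 1. More trees cannot replace rounds.** Once the number of rounds, the tree depth and the number of histogram bins for the score are fixed, Theorem 3.2 gives a positive worst-case error. No amount of data or number of trees removes it. Adding bins reduces it only polylogarithmically.

**Learning 2. The architecture is not limited to the rate $1/\sqrt T$.** Models of the form (1) can achieve error $O(2^{-T})$, with size polynomial in the inverse error. Any polynomial lower bound on the number of rounds must therefore use a restriction on training or a tighter size budget.

**Learning 3. Intermediate scores can serve as memory.** Our cascades use them to store the state of a search. Only the final score is a meaningful prediction. Greedy fitting does not aim for such states, which suggests training or compressing the rounds jointly.

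## 5 Related Work

**Rounds of multicalibration.** The potential argument of Hébert-Johnson et al. [2] gives $O(1/\alpha^2)$ sequential updates. For MCGrad, Haimovich et al. [3] prove a best-iterate rate of $O(1/\sqrt T)$. They also prove a geometric rate under a Lipschitz condition that hard splits generally violate. Globus-Harris and Livni Navon [4] obtain $O(1/\alpha^2)$ rounds for general augmented classes. Jin et al. [5] show that one round of depth-two trees suffices under a loss-saturation assumption.

**Size of predictors.** Circuit size for multicalibration is studied in [2, 13], and the expressiveness of layered forests in [14]. We know of no earlier matching bounds on rounds and size for multicalibration.

**Techniques.** Predicting at a sign change of an auditor comes from defensive forecasting [9] and forecast hedging [7]. Gupta et al. [8] combine it with exponential weights and online-to-batch conversion, and Proposition 3.4 builds directly on that scheme. Noarov and Roth [10] describe derandomization by treating heavy atoms separately and fixing one seed per light cell. Our upper bound adds the joint fixed point for auditor and grid, a hash computable in one round, and the encoding in the score.

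The lower bound adapts the strategy of Viola and Wigderson [11] for multiparty pointer jumping, which reruns a protocol on many choices of pointers and then fixes its first message. We arrange the choices in a product grid spanning many levels and count sign patterns on that grid. This handles real leaf values and makes the exponent independent of tree depth. Lemma B.1 is a quantitative case of the principle that multicalibration forces accuracy under a weak learning condition [6].

## 6 Conclusion & Limitations

For recursive tree models of fixed depth, the optimal worst-case multicalibration error with $T$ rounds and size $S$ is $(\ln S)^{-2(T-1)+o(1)}$. Every additional round improves the exponent, and roughly logarithmically many rounds are necessary and sufficient for polynomial size.

**Limitations.** First, at polynomial size our bounds on the number of rounds differ by a factor $\log\log(1/\alpha)$. Second, the polynomials in the construction have large degree, and we do not propose it for deployment. Third, the upper bounds concern the unit scale and do not cover variance normalization. Finally, the lower bound is a worst-case statement, and natural datasets may need far fewer rounds.

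## A Analysis of the Construction

Let $m=2^L\ge4$ and $\varepsilon=m^{-2}$. Partition $\mathbb R$ into at most $2/\varepsilon$ intervals, the *base bins*, each of which is a single point or contains $F_0(X)$ with probability at most $\varepsilon$. The quantiles of $F_0(X)$ at levels $\varepsilon,2\varepsilon,\dots,1-\varepsilon$ and the open intervals they delimit give such a partition.

Let $\mathcal K$ consist of the groups $h\cdot\mathbb 1\{F_0\in U\}$, where $h\in\mathcal H$ and $U$ is a union of consecutive base bins. Let $\Psi$ be the set of *tests*
$$\psi(x,i)=\pm g(x)\,\mathbb 1\{i_1\le i\le i_2\},\qquad g\in\mathcal K,\quad 1\le i_1\le i_2\le m-1 .$$
Then $|\Psi|\le4m^6|\mathcal H|$. A distribution $w$ on $\Psi$ defines $W_i(x)=\sum_\psi w_\psi\psi(x,i)$. Run Algorithm 1 on $W(X)$ with independent uniform seeds. For a grid $\varepsilon=v_1<\dots<v_{m-1}=1-\varepsilon$, put
$$e_\psi(w,v)=\mathbb E[\psi(X,R)(Y-v_R)].$$

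### A.1 A Single Auditor Suffices

**Lemma A.1.** Keep $\Psi$ fixed. For every distribution of $(X,Y)$, there are a grid $v$ and a distribution $w$, uniform on a multiset of $N=m^{10}$ tests, such that $e_\psi(w,v)\le21\varepsilon$ for all $\psi\in\Psi$.

*Proof.* **The auditor's gain.** For $1\le i\le m-2$, let $\lambda_i=v_{i+1}-v_i$, and let $\nu_i$ be the $w$-mass of tests whose interval contains exactly one of $i$ and $i+1$. Then
$$|W_i(x)-W_{i+1}(x)|\le\nu_i\le1,\qquad\sum_i\nu_i\le2.$$
Set $\lambda_i=\nu_i=0$ for $i\in\{0,m-1\}$. We claim that for all $x$, $\xi$ and $y\in[0,1]$,
$$\mathbb E_\zeta[W_R(x)(y-v_R)]\le3\varepsilon+\nu_A\lambda_A.\tag{3}$$

Bisection ensures that $W_A>\xi$ unless $A=0$, and that $W_{A+1}\le\xi$ unless $A=m-1$. If $A=0$, then $-1\le W_1\le\varepsilon$, so $W_1(y-\varepsilon)\le\varepsilon$. The case $A=m-1$ is symmetric.

Otherwise, $u=W_A+2\varepsilon$ and $u'=2\varepsilon-W_{A+1}$ are both at least $\varepsilon$, and $\pi=u/(u+u')$. The left side of (3) equals
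$$2\varepsilon\,\frac{u-u'}{u+u'}\,(y-v_A)-\pi W_{A+1}\lambda_A .$$
Since $-W_{A+1}\le\nu_A-W_A\le\nu_A+\varepsilon$, inequality (3) follows.

**Stability.** Run the algorithm on two vectors $W,W'$ with the same uniform seeds. The probability that $\xi$ separates some $W_i$ from $W_i'$ is at most $\|W-W'\|_1/(2\varepsilon)$. Otherwise both runs have the same $A$. On $[\varepsilon,\infty)^2$, the partial derivatives of $u/(u+u')$ are at most $1/(2\varepsilon)$ in absolute value. Hence
$$\mathbb P\big[\text{the two runs differ in }(A,R)\big]\le\|W-W'\|_1/\varepsilon.\tag{4}$$

**The fixed point.** Let $q_i(w)=\mathbb P[A=i]$, which does not depend on the grid. Define a grid $v(w)$ by the gaps
$$\lambda_i=(1-2\varepsilon)\,\frac{(q_i+1/m)^{-1}}{\sum_{j=1}^{m-2}(q_j+1/m)^{-1}},\qquad 1\le i\le m-2 .$$
By Cauchy–Schwarz, the denominator is at least $(m-2)^2/2\ge m^2/8$. Thus $q_i\lambda_i\le8\varepsilon$. Writing $e(w)=e(w,v(w))$, inequality (3) gives
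$$\langle w,e(w)\rangle\le3\varepsilon+\sum_i\nu_iq_i\lambda_i\le19\varepsilon\qquad\text{for every }w.$$

By (4), $e$ is continuous. The correspondence $w\mapsto\arg\max_{w'}\langle w',e(w)\rangle$ on the simplex therefore has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point $w^*$, for which
$$\max_\psi e_\psi(w^*)=\langle w^*,e(w^*)\rangle\le19\varepsilon.$$

**Sparsification.** Keep $v=v(w^*)$, and let $w$ be the empirical distribution of $N$ independent draws from $w^*$. Each coordinate of $W(x)$ has variance at most $1/N$. So some outcome of the draws satisfies
$$\mathbb E\|W(X)-W^*(X)\|_1\le m/\sqrt N=\varepsilon^2.$$
By (4), the output changes with probability at most $\varepsilon$. Each $e_\psi$ then changes by at most $2\varepsilon$. ∎

### A.2 Removing the Randomness

**Lemma A.2.** Let $\delta\in(0,1)$ and let $X'$ be an independent copy of $X$. There is a linear combination $\chi$ of at most $1/\delta$ members of $\mathcal K$, with integer coefficients in $[0,1/\delta]$, such that
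$$\mathbb P[\chi(X)=\chi(X'),\ g(X)\ne g(X')]\le2\delta\qquad\text{for all }g\in\mathcal K.$$

*Proof.* Start with an empty list. Append $g$ whenever, with probability greater than $\delta$, the points $X,X'$ agree on all listed groups but differ on $g$. Each addition lowers the probability of agreement by more than $\delta$, so the process stops after at most $1/\delta$ additions.

Give the listed groups independent uniform coefficients in $\{0,\dots,\lfloor1/\delta\rfloor\}$. Two distinct membership patterns receive the same sum with probability at most $\delta$. Hence, for some choice of coefficients, the probability that $X,X'$ have distinct patterns and equal sums is at most $\delta$. Adding the two bounds proves the lemma. ∎

Apply Lemma A.2 with $\delta=\varepsilon\eta$, where $\eta=\varepsilon^2/(2\ln(2|\Psi|))$. Call the cell $\{\chi=c\}$ *heavy* if its probability $p_c$ is at least $\eta$, and *light* otherwise. Define a predictor $\tilde f$ as follows.

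- On a heavy cell, predict $\mathbb E[Y\mid\chi=c]$, clipped to $[\varepsilon,1-\varepsilon]$.
- On a light cell, run Algorithm 1 with seeds $(\xi_c,\zeta_c)$ that depend only on the cell. Take $w$ and $v$ from Lemma A.1, applied to the distribution conditioned on the union of the light cells.

If that union has probability zero, use the unconditioned distribution instead.

**Lemma A.3.** For some choice of the seeds, every $g\in\mathcal K$ and every interval $I$ satisfy
$$\big|\mathbb E[g\,\mathbb 1\{\tilde f\in I\}(Y-\tilde f)]\big|\le24\varepsilon.$$

*Proof.* Let $\gamma_c=\mathbb E[g\mid\chi=c]$. Since $g$ is binary and $Y\in[0,1]$, we have $|\mathrm{Cov}(g,Y\mid\chi=c)|\le\gamma_c(1-\gamma_c)$. Lemma A.2 says that $\sum_cp_c^2\gamma_c(1-\gamma_c)\le\delta$. The heavy cells therefore contribute at most $\delta/\eta=\varepsilon$, plus $\varepsilon$ for clipping.

Choose the seeds of the light cells independently and uniformly. For each test $\psi$, these cells contribute a sum of independent terms in $[-p_c,p_c]$, with mean at most $21\varepsilon$. Since $\sum_{c\text{ light}}p_c^2\le\eta$, Hoeffding's inequality bounds the probability of exceeding $22\varepsilon$ by
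$$\exp\big(-\varepsilon^2/(2\eta)\big)=\frac1{2|\Psi|}.$$
Take a union bound over $\Psi$, which is closed under negation. ∎

### A.3 Proof of Theorem 3.1

Let $m$ be the least power of two with $m\ge9/\sqrt\alpha$. Split the $L$ bisection steps as evenly as possible into $T'=\min(T-1,L)$ consecutive batches. Their lengths $L_t$ satisfy $2^{L_t}\le2m^{1/(T-1)}$. Give the heavy cells arbitrary seeds, so that the search is defined everywhere, and put $W_0=W_m=0$.

**Records.** Let $[a_t,b_t]$ be the search interval at the start of batch $t$. Its length depends only on $t$. The *$t$-th record* of $x$ consists of

- the base bin of $F_0(x)$, the value $\chi(x)$, and $a_t$;
- the integers $N+NW_i(x)\in[0,2N]$ at the $2^{L_t}+1$ equally spaced indices $i$ from $a_t$ to $b_t$.

Encode the record in mixed radix as an integer $Z_t(x)\in[0,\Gamma)$, where
$$\Gamma=(2/\varepsilon)(\delta^{-2}+1)\,m\,(2N+1)^{2m^{1/(T-1)}+1}.$$
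The encoding is linear in the entries of the record.

On a base bin, each member of $\mathcal K$ equals $0$ or a member of $\mathcal H$. So on each base bin, $Z_1$ is a linear combination of at most $N+1/\delta+1$ members of $\mathcal H$.

The record $Z_{t-1}$ determines the base bin, $\chi$, the seeds, and every comparison in batch $t-1$. It therefore determines $a_t$. So on each level set of $Z_{t-1}$, the function $Z_t$ is a linear combination of at most $N+1$ members of $\mathcal H$. Finally, $Z_{T'}$ determines $\tilde f$, and we put $Z_{T'+1}=\mu^{-1}(\tilde f)$.

**The cascade.** Choose $\theta>0$ with $\theta\sup|F_0|<1/2$. Round $1$ uses the base bins, adds $Z_1/\theta$, and rescales by $\theta$. Each later round uses half-integer thresholds to read $Z_{t-1}$, adds $Z_t-Z_{t-1}$, and has $\theta_t=1$. By induction,
$$F_t=Z_t+\theta F_0\qquad(1\le t\le T'+1).$$
The size is at most $(L+1)(\Gamma+1)(N+1/\delta+2)$. Since $m=O(\alpha^{-1/2})$ and $1/\delta=2m^6\ln(2|\Psi|)$, this has the stated form.

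**The error.** The output $f$ retains a small multiple of $F_0$, which interval tests can detect. As $\tilde f$ takes finitely many values, we may choose $\theta$ so small that $|f-\tilde f|\le\varepsilon$ and that $\tilde f(x)<\tilde f(x')$ implies $f(x)<f(x')$. On each level set of $\tilde f$, the predictor $f$ is an increasing function of $F_0$.

Any event $\{f\in I\}$ is therefore the disjoint union of an event $\{\tilde f\in I'\}$ and at most two events $\{\tilde f=v,\ F_0\in U\}$, where $I'$ and each $U$ are intervals. Shrinking $U$ to the union of the base bins it contains loses probability at most $2\varepsilon$. Lemma A.3 now gives
$$\Delta(f)\le3\cdot24\varepsilon+4\varepsilon+\varepsilon=77\varepsilon\le\alpha .$$

The same shrinking gives $|\mathbb E[\mathbb 1\{f_0>s\}(Y-f)]|\le27\varepsilon\le\alpha$ for every $s$. Hence
$$\mathbb E(Y-f)^2-\mathbb E(Y-f_0)^2\le2\,\mathbb E[(f_0-f)(Y-f)]=2\int_0^1\mathbb E\big[(\mathbb 1\{f_0>s\}-\mathbb 1\{f>s\})(Y-f)\big]\,ds\le4\alpha .$$
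This completes the proof. ∎

### A.4 Proof of Proposition 3.4

We run the construction on the empirical distribution, replacing the fixed point by exponential weights.

**Training.** Use the equally spaced grid, whose gaps are at most $2/m$. Then (3) gives $\langle w,e(w,v)\rangle\le3/m$ for every $w$. The vector $e(w,v)$ can be computed exactly, because at each sample point $A$ is a step function of $\xi$ with at most $m$ pieces.

For gains in $[-1,1]$, exponential weights has regret at most $\sqrt{2K\ln|\Psi|}$ after $K$ steps [15]. Run it on the light cells with gains $e(w^s,v)$ for $K=\lceil2m^2\ln|\Psi|\rceil$ steps. This gives
$$\max_\psi\frac1K\sum_{s=1}^Ke_\psi(w^s,v)\le\frac4m.$$
Sparsify each $w^s$ as in Lemma A.1, and add a uniform index $s$ to the seeds of each cell.

By Markov's inequality, the hash collision probability is at most twice its expectation with probability at least $1/2$. The same holds for the average sparsification error. The Hoeffding step also succeeds with probability at least $1/2$. When all three succeed, the proof of Lemma A.3 gives error $O(1/m)$. We check this on the sample and repeat if necessary.

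Now compile as in Appendix A.3, with batches of length one. Add an initial round that records only the base bin and $\chi$, so that $s$ is known before the search starts. For a suitable $m=\Theta(1/\alpha)$, the cascade has $L+2$ rounds, empirical error at most $\alpha/2$, and size at most some $M=\mathrm{poly}(1/\alpha,\log|\mathcal H|)$.

**Generalization.** A class whose membership test has $a$ real parameters and uses $b$ arithmetic operations and comparisons has VC dimension $O(ab)$ [12]. An order-$1$ cascade of size $M$ has one of $(M|\mathcal H|)^{O(M)}$ discrete structures. For each structure and each $h$, the events
$$\{h=1,\ Y=1,\ f\in I\}\quad\text{and}\quad\{h=1,\ f\in I,\ f>s\}$$
are tested on $F_T$ with $O(M)$ parameters and operations. They therefore form a class of VC dimension $O(M^2)$.

By VC uniform convergence and a union bound, $\mathrm{poly}(M,1/\alpha,\log|\mathcal H|,\log(1/\rho))$ samples estimate all their probabilities within $\alpha/4$, with probability at least $1-\rho$. Since $f=\int_0^1\mathbb 1\{f>s\}\,ds$, the population error exceeds the empirical error by at most $\alpha/2$. ∎

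## B Analysis of the Lower Bound

**The instance.** Let $\beta=8J\kappa$. For $1\le j\le J+1$, *level* $j$ has one feature $x_u$ for each string $u\in\{0,\dots,\beta-1\}^{j-1}$. These features take values in $\{0,\dots,\beta-1\}$ for $j\le J$, and in $\{0,1\}$ for $j=J+1$. All features are independent and uniform. The *path* of $x$ is the string $d(x)=d_1\cdots d_{J+1}$ defined by
$$d_j=x_{d_1\cdots d_{j-1}}.$$

There are $n=2\beta^J$ possible paths. In lexicographic order, let them label the cells $[i/n,(i+1)/n)$ of $[0,1)$. Let $p^*(x)=\mathbb P[Y=1\mid X=x]$ be the midpoint of the cell labelled $d(x)$. The class $\mathcal H$ consists of the constant and the nonconstant splits $\mathbb 1\{x_u>a\}$ and $\mathbb 1\{x_u<a\}$. It has at most $4n$ members.

### B.1 Multicalibration Forces the Path

**Lemma B.1.** For every predictor $f$, the probability that $f(X)$ lies outside the cell labelled $d(X)$ is at most $12n^2\Delta(f)$.

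*Proof.* For $v$ in the cell labelled $s_1\cdots s_{J+1}$, define
$$V(x,v)=\sum_{j=1}^{J+1}2^{J+1-j}\,\mathrm{sign}(x_{s_1\cdots s_{j-1}}-s_j).$$
The cells with a given prefix form an interval, and each sign is a difference of two splits. So $V$ is a linear combination of functions $h(x)\mathbb 1\{v\in I\}$, with total absolute weight at most
$$2n+2\sum_{j=1}^J2^{J+1-j}\beta^j\le6n .$$
Consequently, $\mathbb E[V(X,f(X))(p^*(X)-f(X))]\le6n\Delta(f)$.

If $s=d(x)$, then $V(x,v)=0$. Otherwise, let $j$ be the first position where the strings differ. The earlier terms vanish, and the $j$-th term is $2^{J+1-j}\mathrm{sign}(d_j-s_j)$. The later terms total at most $2^{J+1-j}-1$ in absolute value. Thus $V(x,v)$ has the sign of $p^*(x)-v$ and absolute value at least $1$. Since $|p^*(x)-v|\ge1/(2n)$, the lemma follows. ∎

### B.2 A Short Cascade Cannot Follow the Path

Fix a cascade, padded with identity rounds to have exactly $T$ rounds. Let $G(x)=1$ if $f(x)$ is at least the common endpoint of the two cells with prefix $d_1\cdots d_J$, and let $G(x)=0$ otherwise. If $f(x)$ lies in the correct cell, then $G(x)=d_{J+1}$.

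For $t<T$, let the *message* $B_t(x)$ be the bin of round $t+1$ that contains $F_t(x)$. Let $B_T=G$. Since $F_0$ is constant, recursion (1) has the following property:

> $(*)$ On inputs with prescribed values of $B_1,\dots,B_{t-1}$, the score $F_t$ agrees with a fixed sum of functions of at most $k$ features each.

Split levels $1,\dots,J$ into $T$ consecutive *blocks* of lengths $\ell_t$. Put $(\ell_t,S_t)=(\ell,S)$ for $t<T$, and $(\ell_T,S_T)=(k+1,2)$. Define
$$\Pi_t=(2S_t\kappa^{\ell_t})^{\binom{\ell_t}{k}\kappa^k}.$$

We use the standard bound that $K$ affine functions on a $D$-dimensional real space realize at most
$$\sum_{i\le D}2^i\binom Ki\le(2K+1)^D\tag{5}$$
sign vectors in $\{-,0,+\}^K$. It follows by induction, since a new hyperplane splits each face it crosses into three, and the crossed faces correspond to distinct faces of an arrangement in dimension $D-1$.

**Lemma B.2.** The probability $P=\mathbb P[G(X)=d_{J+1}(X)]$ satisfies
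$$\ln(2P)\le\frac{J\kappa}{\beta}+\sum_{t=1}^T\kappa^{-\ell_t}\ln\Pi_t .$$

*Proof.* Assume $P>0$. We process the levels in order. After $j$ steps, we will have chosen $\kappa$ assignments $\mathbf x_i^1,\dots,\mathbf x_i^\kappa$ to each level $i\le j$. For $r\in[\kappa]^j$, write $\mathbf x^r=(\mathbf x_1^{r_1},\dots,\mathbf x_j^{r_j})$. Let $U_j$ be the set of path prefixes of length $j$ produced by the $\mathbf x^r$, so that $|U_j|\le\kappa^j$.

We also maintain a nonempty set $E_j$ of assignments $z$ to the remaining levels, with two properties.

- **(a)** $G(\mathbf x^r,z)=d_{J+1}(\mathbf x^r,z)$ for every $r$ and every $z\in E_j$.
- **(b)** If block $t$ ends at or before level $j$, then $B_t(\mathbf x^r,z)$ depends neither on $z\in E_j$ nor on the coordinates of $r$ after block $t$.

Our potential is
$$\phi_j=\kappa^{-j}\ln\big(2^{|U_j|}\,\mathbb P(E_j)\big).$$
Initially, $U_0$ contains the empty string and $E_0$ is the event that $G$ is correct. Thus $\phi_0=\ln(2P)$. At the end, (a) and (b) imply that the bit $z_u$ is constant on $E_J$ for every $u\in U_J$. Hence $\mathbb P(E_J)\le2^{-|U_J|}$ and $\phi_J\le0$. It remains to carry out each step and bound the loss in potential.

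**Copying a level.** Draw independent uniform assignments $\mathbf x_{j+1}^1,\dots,\mathbf x_{j+1}^\kappa$ to level $j+1$. Let
$$E'=\{z:(\mathbf x_{j+1}^i,z)\in E_j\text{ for all }i\in[\kappa]\}.$$
This set inherits (a), and it inherits (b) for the blocks already completed. By Jensen's inequality,
$$\mathbb E[\mathbb P(E')]=\mathbb E_z\big[\mathbb P_{\mathbf x}((\mathbf x,z)\in E_j)^\kappa\big]\ge\mathbb P(E_j)^\kappa .$$

Each $u\in U_j$ is extended by $\kappa$ independent uniform digits. Reveal all these digits one at a time. Each repeats an earlier digit at the same $u$ with conditional probability at most $\kappa/\beta$. Since $|U_{j+1}|$ equals $\kappa|U_j|$ minus the number of repeats,
$$\mathbb E\big[2^{-|U_{j+1}|}\big]\le2^{-\kappa|U_j|}(1+\kappa/\beta)^{\kappa|U_j|}.$$

For some outcome, the ratio of $\mathbb P(E')$ to $2^{-|U_{j+1}|}$ is at least the ratio of their expectations. Fix such an outcome. Then
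$$2^{|U_{j+1}|}\,\mathbb P(E')\ge\big(2^{|U_j|}\,\mathbb P(E_j)\big)^\kappa\exp(-\kappa^2|U_j|/\beta).$$
Taking logarithms and dividing by $\kappa^{j+1}$ shows that the potential falls by at most $\kappa/\beta$. If no block ends at level $j+1$, set $E_{j+1}=E'$.

**Fixing a message.** Suppose that block $t$ ends at level $j+1$. Write $r=(r',r'')$, where $r''\in[\kappa]^{\ell_t}$ indexes this block, and fix $r'$. By (b), the messages $B_1,\dots,B_{t-1}$ are the same for all $r''$ and all $z\in E'$.

By $(*)$, for each $z\in E'$ the map $r''\mapsto F_t(\mathbf x^{(r',r'')},z)$ is a sum of functions of at most $k$ coordinates of $r''$. Such sums form a vector space of dimension at most $\binom{\ell_t}{k}\kappa^k$.

Each message $B_t(\mathbf x^r,z)$ is determined by comparing one value of this map with at most $S_t-1$ thresholds. The thresholds do not depend on $z$. This includes the case $t=T$, where the threshold is determined by $\mathbf x^r$. Apply (5) with $K=(S_t-1)\kappa^{\ell_t}$. As $z$ ranges over $E'$, the vector $(B_t(\mathbf x^{(r',r'')},z))_{r''}$ takes at most $\Pi_t$ values.

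There are $\kappa^{j+1-\ell_t}$ choices of $r'$. The full table $(B_t(\mathbf x^r,z))_r$ therefore partitions $E'$ into at most $\Pi_t^{\kappa^{j+1-\ell_t}}$ classes. Let $E_{j+1}$ be a class of largest probability. This establishes (b) for block $t$ and lowers the potential by at most $\kappa^{-\ell_t}\ln\Pi_t$.

Summing the losses over the $J$ levels and the $T$ blocks proves the lemma. ∎

**Proof of Theorem 3.2.** We have $J\kappa/\beta=1/8$, and the sum in Lemma B.2 is the left side of (2). Thus $\ln(2P)\le3/8<\ln(3/2)$, so $P<3/4$. The prediction misses the correct cell with probability greater than $1/4$, and Lemma B.1 gives $\Delta(f)>1/(48n^2)$. ∎

## C Matching the Two Bounds

**Proof of Corollary 3.3.** Theorem 3.1 bounds size, while Theorem 3.2 restricts only resolution. The argument therefore covers both versions of the corollary.

*Part 1.* For $T=1$, we have $\Delta\le1$, and (2) holds for a $\kappa$ that depends only on $k$. This gives constant upper and lower bounds.

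Let $T\ge2$ and fix $\gamma\in(0,1)$. For $\alpha=(\ln S)^{-2(T-1)(1-\gamma)}$ and $|\mathcal H|\le S$, the logarithm of the size in Theorem 3.1 is $o(\ln S)$. Letting $\gamma\to0$ gives the upper bound.

For the lower bound, fix $\ell>k$ and take $\kappa=\lceil C'(\ln S)^{1/(\ell-k)}\rceil$, where $C'$ is large in terms of $T$, $k$ and $\ell$. For large $S$, condition (2) holds, $n=O((\ln S)^{J/(\ell-k)})$, and $4n\le S$. Hence
$$\alpha_k^*(T,S)=\Omega\big((\ln S)^{-2J/(\ell-k)}\big).$$
As $\ell\to\infty$, the ratio $J/(\ell-k)$ tends to $T-1$.

*Part 2.* Write $\Lambda=\ln(1/\alpha)$. If $T-1\ge\Lambda/((c-1)\ln\Lambda)$, then $\alpha^{-1/(2T-2)}\le\Lambda^{(c-1)/2}$. The logarithm of the size in Theorem 3.1 is then $O(\Lambda^{(c+1)/2})=o(\ln S)$, so this many rounds suffice.

Conversely, take $\ell=k+1$, so that $J=T(k+1)$, and take $\kappa=\lceil\Lambda^{c+2}\rceil$. If $J\le\Lambda$, the left side of (2) is at most $J\ln(2S\kappa^{k+1})/\kappa=o(1)$, and $\ln(48n^2)=O(J\ln\Lambda)$. So if $J\le c'\Lambda/\ln\Lambda$ for a sufficiently small constant $c'>0$, then $1/(48n^2)>\alpha$ and $4n\le S$. Theorem 3.2 gives $\alpha_k^*(T,S)>\alpha$. ∎
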